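# Protecting Frequent Visitors without Secret Memory: Near-Optimal Pan-Private Analytics for Linear Workloads

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Wi-Fi analytics platform sees most devices at a few places and a few devices almost everywhere. A trusted curator protects the latter by capping each device's contribution, but a pan-private platform cannot record who has reached the cap. We determine what this costs for every linear workload, under user-level privacy against one intrusion. Suppose that at most $N$ devices each report a bounded number of distinct values, with $\varepsilon\le1$ and $N\ge C/\varepsilon^2$. If $d_1\ge d_2\ge\cdots$ are the Kolmogorov widths of the workload, the optimal expected Euclidean error is
$$\frac{\sqrt N}{\varepsilon}\,d_1+\frac1{\varepsilon^2}\max_{k\le(\varepsilon^2N)^{2/3}}k\,d_k,$$
up to factors polylogarithmic in $N$ and in the number of possible values. The upper bound satisfies pure privacy and is not claimed to be computationally efficient. The lower bound allows $\delta\le N^{-2}$ and unlimited memory. It assumes at least $100N^2$ possible identifiers and that streams of length $N^3$ are protected, and it holds even if accuracy is required only when every device appears once. For counting devices at $N$ locations with constant $\varepsilon$, the optimal error is $\widetilde\Theta(N^{2/3})$. This lies strictly between the $N^{1/2}$ of event-level pan privacy and the $N^{3/4}$ of local privacy.

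**Keywords:** Physical Analytics, Pan Privacy, User-Level Privacy, Contribution Bounding, Linear Queries.

## 1 Introduction

A Wi-Fi analytics platform turns the probe requests of passing devices into statistics, such as the number of visitors at each access point. Alaggan, Cunche, and Gambs [1] argued that such a platform should meet two requirements. Its memory should be as private as its output, which is *pan privacy* [8]. The guarantee should also be *user-level*, covering everything that a device sends, because devices emit probes in bursts.

Their Pan-Private BLIP meets both requirements for one set of devices. With many sets, the privacy loss of a device grows with the number of sets that contain it. In their data, 90% of the devices appear on at most six days, and the few that appear much more often are left poorly protected. They did not find a general remedy [1, Section 6].

A trusted curator has a simple one: ignore each device after its first few contributions [3]. This requires a record of who has reached the cap, which pan privacy forbids. How accurate, then, can a platform be for the majority if its memory must protect every device, however often it appears?

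Our main contribution, Theorem 2.4, answers this question up to polylogarithmic factors for a platform that monitors many places at once and releases an arbitrary collection of linear statistics. Table 1 shows the answer for the basic task of counting the devices at each of $n$ locations.

| Model | Optimal Euclidean error | $n=N$, constant $\varepsilon$ |
|---|---|---|
| Central, or event-level pan-private [2, 21] | $\min\{\sqrt n/\varepsilon,\ \sqrt{N/\varepsilon}\}$ | $N^{1/2}$ |
| **User-level pan-private (this paper)** | $\sqrt N/\varepsilon+\min\{n/\varepsilon^2,\ (N/\varepsilon)^{2/3}\}$ | $N^{2/3}$ |
| Local [7] | $\min\{\sqrt{nN}/\varepsilon,\ N^{3/4}/\sqrt\varepsilon\}$ | $N^{3/4}$ |

**Table 1.** Error when each of $N$ devices sends one event, omitting logarithmic factors. The middle row is under the hypotheses of Theorem 2.4.

The mere possibility of a frequent visitor is therefore costly, even on streams that contain none. For $n\le(\varepsilon^2N)^{2/3}$ the error is $\Omega(n/\varepsilon^2)$, whereas a curator who adds Gaussian noise and does *no capping at all* has error $\widetilde O(n/\varepsilon)$. On the other hand, the platform can still be polynomially more accurate than any local protocol.

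The lower bound uses bursts as a proof technique. A device can send random events until the state has almost stopped losing information about the other devices. Privacy forces the ordinary state to resemble this settled one. We deduce a sharp limit on the information that even a single event can add. The matching algorithm, *Gaussian BLIP*, replaces each bit of BLIP by a Gaussian vector and re-randomizes one direction of that vector per event.

Section 2 gives the model and the main theorem. Section 3 introduces Gaussian BLIP, and Section 4 applies it to arbitrary workloads. Section 5 presents the lower bound. We discuss limitations in Section 6, review related work in Section 7 and conclude in Section 8. The proofs are in the appendices.

## 2 Background

### 2.1 Differential Privacy

Two distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(A)\le e^\varepsilon Q(A)+\delta$ and $Q(A)\le e^\varepsilon P(A)+\delta$ for every event $A$. Closeness is preserved by post-processing and by taking mixtures with common weights. We also use the following standard facts (see [15]).

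**Fact 2.1.** *Let $P,Q$ be $(\varepsilon,\delta)$-close.*

1. *If $0\le g\le B$, then $\mathbb E_Pg\le e^\varepsilon\mathbb E_Qg+\delta B$.*
2. *The set on which their densities differ by a factor exceeding $e^{2\varepsilon}$ has mass at most $2\delta/(1-e^{-\varepsilon})$ under each of them. This is at most $4\delta/\varepsilon$ if $\varepsilon\le1$.*

For the first claim, integrate over the level sets of $g$. For the second, the set $A=\{p>e^{2\varepsilon}q\}$ satisfies $Q(A)\le P(A)\le e^{-\varepsilon}P(A)+\delta$, and the other side is symmetric.

Throughout, norms are Euclidean unless marked otherwise, and entropies are in nats.

### 2.2 Pan Privacy

Let $\mathcal U$ be a set of device identifiers and $\mathcal X$ a finite set of values, such as locations. A *stream* has $T$ slots. Each slot holds an event $(u,x)\in\mathcal U\times\mathcal X$ or a blank $\bot$. Two streams are *neighbors* if they become equal when all events of some one device are blanked.

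An algorithm draws an initial state $s_0$. At slot $\tau$ it draws $s_\tau$ from a distribution that depends on $\tau$, on $s_{\tau-1}$ and on the content of the slot. It draws its output from $s_T$. Everything that it retains, including hash functions, belongs to the state. As in [1, 8], updates are atomic.

**Definition 2.2** (User-level pan privacy [8])**.** An algorithm is *$(\varepsilon,\delta)$-pan-private* if, for all neighboring streams and every $\tau$, the two distributions of $(s_\tau,\text{output})$ are $(\varepsilon,\delta)$-close. When $\delta=0$ we call it $\varepsilon$-pan-private.

The intrusion is unannounced. The definition in [1] deletes events instead of blanking them, and so corresponds to algorithms that have no clock and ignore blanks. Our algorithm is of this kind. Our lower bound also covers algorithms with a clock.

### 2.3 Linear Workloads

A *workload* assigns to each $x\in\mathcal X$ a vector $w_x$ in a finite-dimensional Euclidean space. Fix an integer $\kappa\ge1$. A device is *light* if it reports at most $\kappa$ distinct values, each any number of times, and *heavy* otherwise. If $X_u$ is the set of values reported by $u$ in a stream $S$, the target is
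$$F(S)=\sum_{u\text{ light}}\ \sum_{x\in X_u}w_x .$$
The *error* on $S$ is $\mathbb E\|\text{output}-F(S)\|$. When the $w_x$ are the standard basis vectors, $F(S)$ lists the number of distinct light devices at each location. Privacy is required on all streams and for all devices.

**Definition 2.3** (Kolmogorov widths)**.** For $k\ge1$, let $d_k=\min_{E}\max_{x}\operatorname{dist}(w_x,E)$, where $E$ ranges over the linear subspaces of dimension less than $k$. In particular, $d_1=\max_x\|w_x\|$.

**Theorem 2.4** (Main theorem)**.** *There are absolute constants $c,C>0$ such that the following holds for every workload, every $0<\varepsilon\le1$ and every $N\ge C/\varepsilon^2$. Put*
$$k_0=\lfloor(\varepsilon^2N)^{2/3}\rfloor,\qquad \Gamma=\frac{\sqrt N}{\varepsilon}\,d_1+\frac1{\varepsilon^2}\max_{1\le k\le k_0}k\,d_k .$$

*(a) For every $\kappa$, there is an $\varepsilon$-pan-private algorithm for streams of any length whose error, on every stream with at most $N$ devices of which $b$ are heavy, is*
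$$O_\kappa\big(\Gamma\,\ln^4N\,\ln(2|\mathcal X|)+b\,d_1\ln N\big).$$

*(b) If $|\mathcal U|\ge100N^2$, $T\ge N^3$ and $\delta\le N^{-2}$, then every $(\varepsilon,\delta)$-pan-private algorithm has error at least $c\,\Gamma$ on some stream in which at most $N$ devices send one event each.*

For the standard basis of $\mathbb R^n$, averaging squared distances gives $\sqrt{1-(k-1)/n}\le d_k\le1$ for $k\le n$, while $d_k=0$ for $k>n$. Hence $\max_{k\le k_0}kd_k=\Theta(\min\{n,k_0\})$, which gives the middle row of Table 1.

## 3 Gaussian BLIP

### 3.1 The Construction

We need a private sum that is accurate on nearly Gaussian inputs. Call a random vector *tame* if its density is at most twice the standard Gaussian density.

**Lemma 3.1** (Private sum)**.** *For $0<\varepsilon\le1$ there is a mechanism $\mathcal M:(\mathbb R^D)^m\to\mathbb R^D$ whose output density changes by a factor of at most $e^\varepsilon$ when one input is replaced by any other vector. If $z_1,\dots,z_m$ are independent and tame, then*
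$$\mathbb E\Big\|\mathcal M(z)-\sum_iz_i\Big\|\le\frac{9D(1+\ln(4m))}{\varepsilon}.$$

Let vectors $a_x\in\mathbb R^D$ with $\|a_x\|\le1$ be given. Gaussian BLIP has $m$ *cells* $z_1,\dots,z_m\in\mathbb R^{1+D+1}$ and receives events $(i,x)$ addressed to a cell $i$. Let $e_0$ be the first basis vector, and let $\operatorname{mid}(z)$ denote the middle $D$ coordinates of $z$. Set
$$\eta=\tanh(\varepsilon/4),\qquad v_x=\tfrac1{\sqrt2}\big(-1,\ a_x,\ \sqrt{1-\|a_x\|^2}\big).$$
Each $v_x$ is a unit vector. Below, $\mathcal M$ is used in dimension $D+2$ with parameter $\varepsilon/4$.

**Algorithm 1** (Initialization)**.** Draw the cells independently, each with density $1+\eta\operatorname{sign}\langle z,e_0\rangle$ relative to the standard Gaussian distribution. Store $y_0=\mathcal M(z_1,\dots,z_m)$.

**Algorithm 2** (Adding an event $(i,x)$)**.** Draw a fresh standard Gaussian number $\zeta$ and set $z_i\leftarrow z_i+(\zeta-\langle z_i,v_x\rangle)v_x$.

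**Algorithm 3** (Release)**.** Compute $y_1=\mathcal M(z_1,\dots,z_m)$ and output $\widehat a=\sqrt{2\pi}\,\eta^{-1}\operatorname{mid}(y_1-y_0)$.

Each cell starts with a small bias along $e_0$. The first event turns part of that bias towards $a_x$. Repeating the event changes nothing in distribution, and no sequence of events can enlarge the bias. Subtracting $y_0$ removes most of the noise in the directions that no event touched. This subtraction is the source of the advantage over local protocols.

### 3.2 Privacy Analysis

**Theorem 3.2** (Pan privacy of Gaussian BLIP)**.** *Gaussian BLIP is $\varepsilon$-pan-private when each cell is regarded as a device.*

### 3.3 Utility Analysis

Let $\Pi_x=I-v_xv_x^\top$. For a sequence of values $\omega=(x_1,\dots,x_l)$, define
$$\phi(\omega)=2\operatorname{mid}(\Pi_{x_l}\cdots\Pi_{x_1}e_0).$$
Then $\|\phi(\omega)\|\le2$ and $\phi(\varnothing)=0$. Since $\Pi_xe_0=e_0+v_x/\sqrt2$ and $\Pi_x^2=\Pi_x$, we also have $\phi(x,\dots,x)=a_x$.

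**Lemma 3.3** (Error of Gaussian BLIP)**.** *If cell $i$ receives the sequence $\omega_i$, containing $j_i$ distinct values, then*
$$\mathbb E\Big\|\widehat a-\sum_i\phi(\omega_i)\Big\|=O\bigg(\frac{D\ln(2m)}{\varepsilon^2}+\frac1\varepsilon\sqrt{\sum_i\min\{j_i,D+2\}}\bigg).$$

## 4 Linear Counting

### 4.1 The Un-hashing Step

A light device may report several values, and these interfere if they share a cell. We therefore run $\kappa$ copies of Gaussian BLIP. Copy $r$ gives each device $r$ cells and hashes the device's values among them. The bias due to collisions is a polynomial in $1/r$, so extrapolating to $1/r=0$ removes it exactly.

**Proposition 4.1.** *Let $|\mathcal U|=N^2$ with $N\ge2$, let $0<\varepsilon\le1$, and let $a_x\in\mathbb R^D$ satisfy $\|a_x\|\le1$. There is an $\varepsilon$-pan-private algorithm for the workload $(a_x)$ whose error, on streams with at most $N$ devices of which $b$ are heavy, is*
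$$O_\kappa\big(D\ln N/\varepsilon^2+\sqrt N/\varepsilon+b\big).$$

### 4.2 Upper Bound

To obtain Theorem 2.4(a), we first hash identifiers into $N^2$ buckets. We then split the workload into pieces of dimension about $k$ and norm at most $d_k$, for the powers of two $k\le k_0$. Each piece costs about $kd_k/\varepsilon^2$.

The remainder is compressed by a random projection to dimension about $k_0$. Per unit of norm, this causes distortion about $N/\sqrt{k_0}$ and noise about $k_0/\varepsilon^2$. The choice $k_0\approx(\varepsilon^2N)^{2/3}$ balances the two. Appendix B gives the details.

## 5 Lower Bounds

### 5.1 Every Algorithm Has Cells

The following special case explains the method. It is not needed for the general proof.

**Proposition 5.1.** *Consider a finite-state algorithm that has no clock, ignores blanks, and is $\varepsilon$-pan-private on streams of every length. For each device $u$ there are disjoint classes $K$ of states, with distributions $\lambda_K$ on them, such that:*

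1. *every reachable state lies in a class, and events of $u$ never change the class;*
2. *after any stream, the distribution of the state conditioned on its class $K$ is within a factor $e^{\pm\varepsilon}$ of $\lambda_K$.*

Thus $u$ can alter only a part of the state that, given the rest, is a randomized response of the entire stream. Every such algorithm resembles BLIP in this respect.

### 5.2 The Information Added by One Device

The next lemma is a quantitative form of this observation. It allows arbitrary state spaces, clocks, bounded bursts and $\delta>0$.

Let $(\theta,Y)$ be finitely supported, with $\theta$ taking at most $2^k$ values. Think of $\theta$ as a parameter to be learned and of $Y$ as a hint used only in the analysis. Let $P_\theta$, $P'_Y$ and $Q$ be distributions on $\mathcal X\cup\{\bot\}$ such that $P_\theta\le2Q$ and $P'_Y\le2Q$ always hold. Write $Pf$ for the mean of $f$ under $P$, and put
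$$\beta=\mathbb E_\theta\ \max_{f:\mathcal X\cup\{\bot\}\to[-1,1]}\ \mathbb E\big[\,|P_\theta f-P'_Yf|\ \big|\ \theta\,\big].$$

**Lemma 5.2** (Burst lemma)**.** *Consider an $(\varepsilon,\delta)$-pan-private algorithm with $0<\varepsilon\le1$. Suppose that the first $\tau_0$ slots are random, are independent of $Y$ given $\theta$, and do not involve the device $u$. Let $k\le L\le T-\tau_0$, $0<\gamma\le1/2$ and $B=\ln(2^k/\gamma)$.*

*There is a fixed slot $\tau\in(\tau_0,\tau_0+L]$ with the following property. If the slots strictly between $\tau_0$ and $\tau$ are blank and $u$ sends a fresh sample of $P_\theta$ at slot $\tau$, then*
$$H(\theta\mid Y,s_\tau)\ge H(\theta\mid Y,s_{\tau_0})-8\varepsilon^2\beta-2\gamma-28\sqrt{k/L}-60B\delta/\varepsilon .$$

Here sending $\bot$ means leaving the slot blank. The main term $8\varepsilon^2\beta$ does not grow with the information that the state already holds. A burst occurs only in the proof, and the stream in the conclusion has at most one event of $u$.

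### 5.3 Many Locations

We apply the lemma to $k$ locations, each with a high or low arrival rate. For a suitable hint, $\beta\le1/\sqrt k$. Learning the $k$ rates therefore takes $\Omega(k^{3/2}/\varepsilon^2)$ devices, or $\Omega(\sqrt k/\varepsilon^2)$ per location.

Let $\mathcal E$ be the largest error of the algorithm on streams in which at most $N$ devices send one event each.

**Proposition 5.3.** *Under the hypotheses of Theorem 2.4(b), every $5\le k\le k_0$ satisfies*
$$\mathcal E\ge\frac{k\,d_k}{20000\,\varepsilon^2}-2\sqrt N\,d_1 .$$

### 5.4 One Location

The other term of $\Gamma$ is present even for a single count. The algorithm must nearly ignore one device that sends about $\sqrt N/\varepsilon$ events. However, it cannot distinguish those events from the same number of new visitors.

**Proposition 5.4.** *Under the hypotheses of Theorem 2.4(b), $\mathcal E\ge\sqrt N\,d_1/(4\cdot10^5\,\varepsilon)$.*

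Theorem 2.4(b) follows. Proposition 5.4 bounds the first term of $\Gamma$ by $O(\mathcal E)$. Proposition 5.3 then gives $kd_k/\varepsilon^2=O(\mathcal E)$ for $5\le k\le k_0$. For $k\le4$ we have $kd_k/\varepsilon^2\le4\sqrt Nd_1/\varepsilon$.

## 6 Discussion

**What the lower bound needs.** It uses only the privacy of one memory snapshot, and it applies however much memory or time is available. It does need long bursts to be protected. A public limit on the number of events per device defines a different problem, which we do not resolve.

**Places and days.** In our model a device can report any value at any time, as it can with locations. Daily sketches that close on a public schedule do not have this property. Our theorem therefore does not settle the question in [1] about releasing daily sketches indefinitely.

**Implementation.** The algorithm uses real arithmetic, public truly random hash functions and $O_\kappa(N^2\ln N)$ cells. Updates are elementary, but we make no efficiency claim for $\mathcal M$ or for finding the subspaces in Definition 2.3. We have not optimized the constants, the logarithms or the dependence on $\kappa$.

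## 7 Related Work

Dwork, Naor, Pitassi, Rothblum, and Yekhanin [8] introduced pan privacy and the technique of overwriting a user's cell with fresh randomness, on which both BLIP and our construction rest. They also estimated cropped means, a scalar form of contribution bounding. Our results concern vectors of statistics and include matching lower bounds.

Mir, Muthukrishnan, Nikolov, and Wright [19] and McGregor et al. [17] proved square-root lower bounds for distinct counting. Balcer, Cheu, Joseph, and Mao [4] gave a further bound of this type. Those arguments require accuracy on streams with repeated users. Ours applies when repetitions matter only for privacy.

Amin, Joseph, and Mao [2] showed that pure event-level pan privacy against two intrusions is equivalent to sequentially interactive local privacy, and they separated the case of one intrusion from it. Cheu and Ullman [5] proved event-level lower bounds by changing the distribution of one sample at a time. Step 2 in our proof of Lemma 5.2 is in the spirit of their argument and of local lower bounds [7]. Event-level methods alone cannot give Theorem 2.4(b), as Table 1 shows. The additional ingredient is the comparison with a burst. Feldman, McMillan, Rothblum, and Talwar [11] studied repeated intrusions on users' own devices, which is a different model.

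Amin, Kulesza, Muñoz Medina, and Vassilvitskii [3] analyzed contribution bounding by a trusted curator. Epasto, Lyu, and Manurangsi [10] proved that it can require a large memory. Their memory is secret and small, whereas ours is exposed and unlimited. The distribution behind Proposition 5.4 is the needle distribution from streaming lower bounds (see [6]), with privacy taking the place of a space bound.

Hardt and Talwar [12] and Nikolov, Talwar, and Zhang [21] characterized the error of linear workloads geometrically in the central model. Edmonds, Nikolov, and Ullman [9] gave characterizations by factorization norms, including for the non-interactive local model. We borrow the decomposition into scales from [21] and the use of a random projection followed by lifting from Nikolov [20]. Lemma 3.1 is an exponential mechanism [18] based on robust one-dimensional projections, an idea from pure private mean estimation [13, 14]. To our knowledge, no such characterization was known for user-level pan privacy, even for histograms.

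## 8 Conclusion

We have determined the error of user-level pan-private linear counting against one intrusion, up to polylogarithmic factors and under the hypotheses of Theorem 2.4. For location counts it differs polynomially from both the central and the local error. Pure and approximate privacy give the same answer at this precision. Natural next questions are the optimal error when bursts have a short public bound, the corresponding characterization for maximum error, and continual release.

## A Proofs for Gaussian BLIP

*Proof of Lemma 3.1.* Put $t=1+\ln(4m)$ and $\lambda=\varepsilon/(4t)$. Let $\psi$ clip a real number to $[-t,t]$. Define
$$\operatorname{sc}_z(y)=\max_{\|v\|=1}\Big|\langle y,v\rangle-\sum_i\psi(\langle z_i,v\rangle)\Big| .$$
The mechanism draws $y$ with density proportional to $\exp(-\lambda\operatorname{sc}_z(y))$. This function is integrable because $\operatorname{sc}_z(y)\ge\|y\|-mt$. Replacing one input changes the score by at most $2t$, and so changes the normalized density by a factor of at most $e^{4t\lambda}=e^\varepsilon$.

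Let $\Sigma=\sum_iz_i$ and $\Delta=\operatorname{sc}_z(\Sigma)$. The triangle inequality gives $|\operatorname{sc}_z(y)-\|y-\Sigma\||\le\Delta$. Hence
$$\mathbb E\big[e^{\lambda\|y-\Sigma\|/2}\mid z\big]\le e^{2\lambda\Delta}\,\frac{\int e^{-\lambda\|y\|/2}dy}{\int e^{-\lambda\|y\|}dy}=e^{2\lambda\Delta}2^D .$$
By Jensen's inequality, $\mathbb E\|y-\Sigma\|\le4\mathbb E\Delta+(8\ln2)Dt/\varepsilon$.

It remains to bound $\Delta$. For $\sigma\in\{0,\pm1\}^m$, let $|\sigma|$ be the size of its support. Since $|a-\psi(a)|=\max\{0,a-t,-a-t\}$,
$$\Delta\le\max_\sigma\Big(\Big\|\sum_i\sigma_iz_i\Big\|-t|\sigma|\Big).$$
Gaussian concentration states that an $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^f\le e^{\mathbb Ef+L^2/2}$. For $|\sigma|=j$, tameness therefore gives
$$\mathbb Ee^{\|\sum_i\sigma_iz_i\|}\le2^je^{\sqrt{jD}+j/2}\le e^{D/2}(2e)^j .$$
Summing over $\sigma$ yields $\mathbb Ee^\Delta\le e^{D/2}(1+4e^{1-t})^m\le e^{D/2+1}$. Thus $4\mathbb E\Delta\le2D+4\le3Dt/\varepsilon$, and the lemma follows. □

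*Proof of Theorem 3.2.* Algorithm 2 is a Markov kernel that preserves the standard Gaussian distribution. After any sequence of events, a cell therefore has density in $[1-\eta,1+\eta]$ relative to that distribution. The trajectories of different cells are independent.

Consider two streams that differ only in the events addressed to cell $i$. The trajectories of the other cells have the same distribution in both, so condition on them. It suffices to compare the distributions of $(z_i,y_0,y_1)$, where $z_i$ is the value at the time of the intrusion.

The two densities of $z_i$ differ by a factor of at most $(1+\eta)/(1-\eta)=e^{\varepsilon/2}$. For any two complete trajectories of cell $i$, the conditional densities of $(y_0,y_1)$ differ by a factor of at most $e^{\varepsilon/4}e^{\varepsilon/4}$. The same bound holds between any two mixtures of trajectories, in particular between those obtained by conditioning on $z_i$. The product of the two factors is $e^\varepsilon$. □

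*Proof of Lemma 3.3.* Let $z_i^0$ and $z_i^T$ be the initial and final cells. Each of these two families is independent and tame. Since $\eta\ge\varepsilon/5$, Lemma 3.1 shows that $\widehat a$ is at expected distance $O(D\ln(2m)/\varepsilon^2)$ from
$$A=\sqrt{2\pi}\,\eta^{-1}\sum_i\operatorname{mid}(z_i^T-z_i^0).$$
The initial mean of a cell is $\eta\sqrt{2/\pi}\,e_0$, and an event with value $x$ multiplies the mean by $\Pi_x$. Hence $\mathbb EA=\sum_i\phi(\omega_i)$.

The displacement $z_i^T-z_i^0$ lies in the span of the vectors $v_x$ used on cell $i$, which has dimension at most $\min\{j_i,D+2\}$. By tameness, its second moment in any unit direction is at most $8$. Independence across cells gives
$$\mathbb E\|A-\mathbb EA\|^2\le16\pi\eta^{-2}\sum_i\min\{j_i,D+2\}. \qquad\square$$

## B Proof of the Upper Bound

*Proof of Proposition 4.1.* For $r=1,\dots,\kappa$, choose a uniformly random function $h_r:\mathcal U\times\mathcal X\to\{1,\dots,r\}$. Copy $r$ has $rN^2$ cells and privacy parameter $\varepsilon/\kappa^2$. It sends the event $(u,x)$ to the cell $(u,h_r(u,x))$. A device affects at most $\kappa^2$ cells in total. For every choice of the hash functions, Theorem 3.2, group privacy and composition therefore give $\varepsilon$-pan privacy.

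Let $\widehat a_r$ be the output of copy $r$. We release $\sum_r\lambda_r\widehat a_r$, where $\lambda_r=\prod_{r'\ne r}r/(r-r')$. By Lagrange interpolation, $\sum_r\lambda_r\,p(1/r)=p(0)$ for every polynomial $p$ of degree less than $\kappa$.

Let $\Phi_{u,r}$ be the sum of $\phi(\omega)$ over the cells of $u$ in copy $r$, and put $\Phi_u=\sum_r\lambda_r\Phi_{u,r}$. The vectors $\Phi_u$ are independent, have norm $O_\kappa(1)$, and vanish for absent devices. In each copy, $\sum_i\min\{j_i,D+2\}\le\kappa N+\kappa b(D+2)$. Lemma 3.3 and the inequality $\sqrt{bD}/\varepsilon\le b+D/\varepsilon^2$ show that the output is within the claimed error of $\sum_u\Phi_u$.

Suppose that $u$ is light and reports $l\ge1$ distinct values. Then $\Phi_{u,r}$ depends only on the partition of these values induced by $h_r$. A given partition into $j$ blocks has probability
$$\frac{r(r-1)\cdots(r-j+1)}{r^l}=y^{l-j}\prod_{i=1}^{j-1}(1-iy),\qquad y=1/r .$$
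This polynomial has degree $l-1<\kappa$. Its value at $y=0$ is $1$ for the partition into singletons and $0$ for every other partition. Hence $\mathbb E\Phi_u=\sum_{x\in X_u}a_x$.

The light devices thus contribute the target plus a fluctuation of expected norm $O_\kappa(\sqrt N)$. The heavy devices contribute $O_\kappa(b)$. □

*Proof of Theorem 2.4(a).*

**Identifiers.** Apply a uniformly random map from $\mathcal U$ to $N^2$ buckets, and treat the buckets as devices. Neighboring streams remain neighbors. Let $R$ be the number of devices in the stream that share a bucket with another, so that $\mathbb ER\le1$. The hashed stream has at most $b+R$ heavy devices, and its target differs from $F(S)$ by at most $2\kappa d_1R$. We may therefore assume that $|\mathcal U|=N^2$.

**Scales.** Let $k=2^j$ be the largest power of two not exceeding $k_0$. Let $E_i$ be a subspace that attains $d_{2^i}$, and let $R_i$ be the orthogonal projection onto $E_0+\dots+E_i$. Since $R_0=0$,
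$$w_x=\sum_{i=0}^{j-1}(R_{i+1}-R_i)w_x+(I-R_j)w_x .$$
The $i$th piece lies in a fixed subspace of dimension less than $2^{i+1}$ and has norm at most $d_{2^i}$. The last piece has norm at most $d_k$.

Give each of the $\ell=j+1=O(\ln N)$ pieces the budget $\varepsilon/\ell$, and omit pieces that vanish. After rescaling, Proposition 4.1 estimates the $i$th piece with error
$$d_{2^i}\cdot O_\kappa\big(2^i\ell^2\ln N/\varepsilon^2+\ell\sqrt N/\varepsilon+b\big).\tag{1}$$

**The last piece.** Let $V$ be the convex hull of the vectors $\pm(I-R_j)w_x/d_k$. We use the matrix deviation inequality [16]. If $G$ has $D$ rows and independent centered Gaussian entries of variance $1/D$, and $g$ is a standard Gaussian vector, then
$$\mathbb E\sup_{v\in V}\big|\|Gv\|-\|v\|\big|=O\Big(D^{-1/2}\,\mathbb E\sup_{v\in V}|\langle g,v\rangle|\Big).$$
Here the last expectation is at most $\sqrt{2\ln(2|\mathcal X|)}$. For some $D=O(k\ln(2|\mathcal X|))$, we can therefore fix $G$ with $|\|Gv\|-\|v\||\le k^{-1/2}$ on $V$. In particular, $\|Gv\|\le2$ on $V$.

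Let $f\in\kappa NV$ be the target of the last piece divided by $d_k$. Use Proposition 4.1 to obtain an estimate $\widehat y$ of $Gf$. Choose $\widehat f\in\kappa NV$ minimizing $\|G\widehat f-\widehat y\|$. Since $\widehat f-f\in2\kappa NV$,
$$\|\widehat f-f\|\le\|G(\widehat f-f)\|+\frac{2\kappa N}{\sqrt k}\le2\|\widehat y-Gf\|+\frac{2\kappa N}{\sqrt k}.$$
We have $k\ge(\varepsilon^2N)^{2/3}/4$, so $N/\sqrt k\le8k/\varepsilon^2$. The error of $d_k\widehat f$ is therefore at most (1) with $i=j$, with an additional factor $O(\ln(2|\mathcal X|))$ on the first term.

Adding the $\ell$ estimates gives the claimed error, and composition gives $\varepsilon$-pan privacy. □

## C Proof of the Lower Bound

*Proof of Proposition 5.1.* Let $M$ be the Markov kernel in which $u$ sends a uniformly random value. Take the recurrent classes $K$ of $M$ and their stationary distributions $\lambda_K$. Each class is closed under every event of $u$.

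Let $\mu$ be the distribution of the state after any stream. By privacy, every $\mu M^t$ is within a factor $e^{\pm\varepsilon}$ of $\mu$. So is their Cesàro limit $\mu^*$, which is a mixture of the $\lambda_K$. Thus $\mu$ gives no mass to transient states. Since the classes are closed, $\mu^*=\sum_K\mu(K)\lambda_K$, and both claims follow. □

### C.1 The Burst Lemma

*Proof of Lemma 5.2.* Only finitely many streams occur, so all state distributions have densities with respect to a common measure. Posteriors are defined arbitrarily where the conditioning density vanishes.

**Step 1: choosing the slot.** In the *burst experiment*, $u$ sends independent samples of $Q$ in the $L$ slots after $\tau_0$. Let $q_t^*(\theta\mid Y,s_t)$ be the posterior at slot $t$ in this experiment. The samples are independent of everything else, so $\theta\to(Y,s_{t-1})\to s_t$ is a Markov chain. Consequently,
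$$\Delta_t:=H^*(\theta\mid Y,s_t)-H^*(\theta\mid Y,s_{t-1})=\mathbb E^*\operatorname{KL}(q^*_{t-1}\,\|\,q^*_t)\ge0 .$$
These increments sum to at most $k\ln2$. Choose $\tau$ with $\Delta_\tau\le k/L\le1$.

For probability vectors $p,q$, the bound $\ln z\le z-1$ and Pinsker's inequality give
$$\mathbb E_p|\ln(p/q)|\le\operatorname{KL}(p\|q)+2\sum(q-p)_+\le\operatorname{KL}(p\|q)+\sqrt{2\operatorname{KL}(p\|q)} .$$
Given $(Y,s_{\tau-1},s_\tau)$, the distribution of $\theta$ is $q^*_{\tau-1}$. Jensen's inequality therefore yields
$$\mathbb E^*\big|\ln q^*_\tau(\theta\mid Y,s_\tau)-\ln q^*_{\tau-1}(\theta\mid Y,s_{\tau-1})\big|\le(1+\sqrt2)\sqrt{k/L}.\tag{2}$$

**Step 2: replacing the event.** Let $J$ be the distribution of $(\theta,Y,s_\tau)$ in the experiment of the lemma. Let $J'$ be the same distribution when $u$ samples from $P'_Y$ instead of $P_\theta$, and let $J^*$ be its counterpart in the burst experiment. Any two of $J,J',J^*$ are $(\varepsilon,\delta)$-close, because the streams differ only in the events of $u$.

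Fix $\theta$. Let $\nu^x$ be the density of $s_\tau$ when $u$ sends $x$ at slot $\tau$ after the blanks, and put $\nu=\nu^\bot$. These densities do not depend on $Y$. Clipping $\nu^x$ to $[e^{-\varepsilon}\nu,e^\varepsilon\nu]$ and using privacy, we can write
$$\nu^x(s)=(1+2\varepsilon f_s(x))\,\nu(s)+r^x(s),\qquad|f_s(x)|\le1,\quad\int|r^x|\le2\delta .$$
It follows that
$$\sum_x(P_\theta-P'_Y)(x)\,\nu^x(s)=2\varepsilon\,\nu(s)\,(P_\theta f_s-P'_Yf_s)+\sum_x(P_\theta-P'_Y)(x)\,r^x(s).$$
Take absolute values, average over $Y$, integrate over $s$, and average over $\theta$. Since $f_s$ does not depend on $Y$, we obtain
$$\|J-J'\|_1\le2\varepsilon\beta+4\delta.\tag{3}$$

**Step 3: comparing entropies.** Let $q$ be the posterior under $J$. Define the smoothed losses
$$\ell=-\ln\big((1-\gamma)q+\gamma2^{-k}\big),\qquad\ell_t^*=-\ln\big((1-\gamma)q_t^*+\gamma2^{-k}\big).$$
They take values in $[0,B]$, and smoothing cannot increase the absolute logarithm of a ratio.

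Under $J'$, the state $s_\tau$ is generated from $(Y,s_{\tau_0})$ and fresh randomness. Data processing and Gibbs' inequality give
$$H(\theta\mid Y,s_{\tau_0})\le H_{J'}(\theta\mid Y,s_\tau)\le\mathbb E_{J'}\ell .$$
Also, $\mathbb E_J\ell\le H_J(\theta\mid Y,s_\tau)+2\gamma$. It therefore suffices to bound $\mathbb E_{J'}\ell-\mathbb E_J\ell$.

Extend both experiments to include $s_{\tau-1}$, and write
$$\ell=\ell^*_{\tau-1}+Z+\rho,\qquad Z=\ell^*_\tau-\ell^*_{\tau-1},\qquad\rho=\ell-\ell^*_\tau,$$
where $\ell^*_{\tau-1}$ is evaluated at $(\theta,Y,s_{\tau-1})$. This triple has the same distribution in the two experiments, so the first term cancels.

**Step 4: the term $Z$.** Let $g(\theta,Y,s)\in[0,B]$ be the mean of $|Z|$ when $s_{\tau-1}=s$ and $u$ sends a sample of $Q$ at slot $\tau$. Since $P_\theta,P'_Y\le2Q$, both $\mathbb E_J|Z|$ and $\mathbb E_{J'}|Z|$ are at most $2\mathbb E_Jg$.

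The distribution of $(\theta,Y,s_{\tau-1})$ is $(\varepsilon,\delta)$-close to its distribution in the burst experiment. By Fact 2.1 and (2),
$$\mathbb E_J|Z|+\mathbb E_{J'}|Z|\le4\big(e\,\mathbb E^*|Z|+\delta B\big)\le28\sqrt{k/L}+4\delta B.\tag{4}$$

**Step 5: the term $\rho$.** Apply Fact 2.1 to $J$ and $J^*$, and again to their marginals on $(Y,s_\tau)$. A posterior is the ratio of a joint density to a marginal density. Hence $|\rho|\le4\varepsilon$ outside a set of $J$-mass at most $8\delta/\varepsilon$. That set has $J'$-mass at most $8e\delta/\varepsilon+\delta\le23\delta/\varepsilon$. Since $|\rho|\le B$ everywhere, (3) gives
$$|\mathbb E_{J'}\rho-\mathbb E_J\rho|\le4\varepsilon(2\varepsilon\beta+4\delta)+31B\delta/\varepsilon.\tag{5}$$
Adding (4) and (5), and using $B\ge1$, proves the lemma. □

### C.2 Many Locations

*Proof of Proposition 5.3.* Put $N_0=\lfloor k^{3/2}/(200\varepsilon^2)\rfloor\le N/200$. If $N_0=0$ or $d_k=0$, the claim is trivial. Otherwise, choose $x_1,\dots,x_k$ greedily so that each $w_{x_j}$ is at distance at least $d_k$ from the span of its predecessors. This is possible by Definition 2.3.

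**The hard distribution.** Let $\theta$ be uniform on $\{\pm1\}^k$. Obtain $Y$ by flipping each coordinate independently with probability $1/4$, so that $\mathbb E[Y_j\mid\theta]=\theta_j/2$. Define
$$P_\theta(x_j)=\frac{1+\theta_j/2}{2k},\qquad P'_Y(x_j)=\frac{1+Y_j}{2k},\qquad Q(x_j)=\frac1{2k},$$
placing the remaining mass on $\bot$. Then $P_\theta,P'_Y\le2Q$, and
$$P_\theta f-P'_Yf=\frac1{2k}\sum_j(\theta_j/2-Y_j)\big(f(x_j)-f(\bot)\big).$$
Given $\theta$, the summands are independent and centered, with variance at most $3$. Thus $\beta\le1/\sqrt k$.

Apply Lemma 5.2 successively to $N_0$ distinct devices, with $L=N^2$ and $\gamma=1/N$. Leave all remaining slots blank. This uses at most $N^3$ slots, and each device sends at most one event. The total decrease in entropy is at most
$$N_0\Big(\frac{8\varepsilon^2}{\sqrt k}+\frac2N+\frac{28\sqrt k}N+\frac{60(k+\ln N)}{\varepsilon N^2}\Big)\le k\Big(0.04+0.01+\frac{0.14}{(\varepsilon^2N)^{1/3}}+\frac{0.3(1+\ln N)}{\sqrt N}\Big).$$
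For $C$ large enough, this is at most $0.06k$. Initially,
$$H(\theta\mid Y)=k\big(\tfrac14\ln4+\tfrac34\ln\tfrac43\big)>0.56k .$$
The output $\widehat F$ therefore satisfies
$$H(\theta\mid\widehat F)\ge H(\theta\mid Y,s_T)\ge k/2.\tag{6}$$

**From entropy to error.** Put $W\theta=\sum_j\theta_jw_{x_j}$ and fix any vector $y$. In the Gram–Schmidt basis of $w_{x_1},\dots,w_{x_k}$, the $j$th coordinate of $y-W\theta$ is $t_j-\theta_jr_j$. Here $r_j\ge d_k$, and $t_j$ depends only on $y$ and $\theta_{j+1},\dots,\theta_k$. For at least one sign of $\theta_j$, this coordinate has absolute value at least $d_k$. Summing first over $\theta_1$, then over $\theta_2$, and so on, gives
$$\sum_\theta\exp\big(-3\|y-W\theta\|^2/d_k^2\big)\le(1+e^{-3})^k .$$
Hence at most $e^{3k/25}(1+e^{-3})^k\le e^{k/5}$ sign vectors satisfy $\|y-W\theta\|\le\sqrt k\,d_k/5$.

The conditional mean of the target is
$$\mathbb E[F\mid\theta]=\frac{N_0}{2k}\sum_jw_{x_j}+\frac{N_0}{4k}W\theta .$$
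We can therefore write $\widehat F-\mathbb E[F\mid\theta]=\frac{N_0}{4k}(y-W\theta)$, where $y$ is a function of $\widehat F$. Let $p$ be the probability that $\|y-W\theta\|>\sqrt k\,d_k/5$. Fano's inequality and (6) give
$$k/2\le\ln2+k/5+p\,k\ln2 .$$
Since $k\ge5$, this implies $p\ge1/5$. Thus
$$\mathbb E\big\|\widehat F-\mathbb E[F\mid\theta]\big\|\ge\frac{N_0d_k}{100\sqrt k}\ge\frac{k\,d_k}{20000\,\varepsilon^2}-d_1 .$$
Given $\theta$, the target is a sum of $N_0$ independent vectors of norm at most $d_1$. Hence $\mathbb E\|F-\mathbb E[F\mid\theta]\|\le\sqrt N\,d_1$, and the triangle inequality completes the proof. □

### C.3 One Location

*Proof of Proposition 5.4.* We may assume that $d_1>0$. Fix $x$ with $\|w_x\|=d_1$, and let $U$ be the uniform distribution on a set of $100N^2$ identifiers. Put $p=1/(1000\varepsilon\sqrt N)$. Consider three random streams in which every event has value $x$ and all slots after the first $N$ are blank.

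- In the *full* stream, each of the first $N$ slots has an independent identifier drawn from $U$.
- The *thinned* stream blanks each of these slots independently with probability $p$.
- The *needle* stream assigns those same slots to a single device $u^*\sim U$, instead of blanking them.

For each value of $u^*$, the needle and thinned streams are neighbors under this coupling.

**The needle and full streams are hard to distinguish.** At any slot, the state distributions for two values of $u^*$ are both $(\varepsilon,\delta)$-close to the thinned one. They are therefore $(2\varepsilon,4\delta)$-close to each other. The same then holds between the joint distribution of $(u^*,s_{\tau-1})$ and the product of its marginals.

Let $r(u,s)=\Pr[u^*=u\mid s_{\tau-1}=s]/U(u)\le100N^2$ be their density ratio. By Fact 2.1, $|r-1|\le e^{4\varepsilon}-1\le54\varepsilon$ outside a set of mass at most $16\delta/\varepsilon$ under each of the two distributions.

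Given $s_{\tau-1}$, the next identifier in the needle stream has density $1+z$ relative to $U$, where $z=p(r-1)$. By the chain rule and data processing, each slot increases the KL divergence of the needle state from the full state by at most
$$\mathbb E\big[(1+z)\ln(1+z)-z\big],$$
where the expectation is under the product distribution. The integrand is at most $z^2$, and it is also at most $1+r\ln(100N^2)$. Use the first bound outside the exceptional set and the second inside it. The total divergence is at most
$$N\Big((54p\varepsilon)^2+\frac{16\delta}{\varepsilon}\big(1+\ln(100N^2)\big)\Big)\le0.005$$
for $C$ large enough. By Pinsker's inequality, the two output distributions have total variation distance at most $0.05$.

**Accuracy contradicts privacy.** Suppose that $\mathcal E\le pNd_1/400$. Let $A$ be the event $\|\widehat F-Nw_x\|\le pNd_1/4$. In the full and thinned streams, all identifiers are distinct except with probability $0.005$. On any stream with distinct identifiers, Markov's inequality shows that $\|\widehat F-F\|\le pNd_1/4$ except with probability $0.01$.

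Thus $A$ has probability at least $0.985$ in the full stream and at least $0.935$ in the needle stream. The thinned stream has more than $pN/2$ blanks among its first $N$ slots except with probability $4/(pN)$, which is at most $0.01$ for $C$ large enough. So $A$ has probability at most $0.025$ in the thinned stream.

Privacy now requires $0.935\le0.025\,e^\varepsilon+\delta$, which is false. Hence $\mathcal E>pNd_1/400=\sqrt N\,d_1/(4\cdot10^5\,\varepsilon)$. □
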